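# Non-monotone DR-submodular Maximization with Down-closed Convex Constraint: Optimal Ratio in an Optimal Number of Frank-Wolfe Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Du, Yang, Xu and Gao (2023) obtain the value $0.385\,\mathrm{OPT}-\varepsilon$ in $O(DL/\varepsilon)$ Frank-Wolfe iterations for a non-negative $L$-smooth DR-submodular function over a down-closed convex set of squared diameter $D$. The best possible ratio has since been identified as a constant $\chi\in[0.4641,0.4705]$, but the algorithm attaining $\chi-\delta$ uses $O_\delta(n^{19}\log^6 n)$ linear optimizations. We give a deterministic algorithm that obtains $(\chi-\delta)\mathrm{OPT}-\varepsilon$ with $O_\delta(\min\{n,1+DL/\varepsilon\})$ linear optimizations. Its number of gradient evaluations is of the same order, up to an additive $O_\delta(\log^2 n)$. With no smoothness assumption, it obtains $(\chi-\delta)\mathrm{OPT}$ with $O_\delta(n)$ oracle calls in total. The number of linear optimizations is optimal up to a constant factor, even among algorithms with any positive constant ratio.

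## 1 Introduction

DR-submodularity is the continuous form of the diminishing return property: raising one coordinate never raises a partial derivative. Multilinear extensions of submodular set functions have this property, and so do quadratic functions whose Hessian is entrywise non-positive.

For down-closed constraints, the classical algorithms are of Frank-Wolfe type, so each iteration solves one linear optimization problem. They include the continuous greedy ($1-1/e$, monotone) (Calinescu et al., 2011), the measured continuous greedy ($1/e$, non-monotone) (Feldman et al., 2011; Bian et al., 2017), and its aided version ($0.385$, non-monotone) (Buchbinder and Feldman, 2019). Chen et al. (2023) carried the last algorithm over to general DR-submodular functions. Their main theorem gives $0.385\,\mathrm{OPT}-\varepsilon$ in $O(DL/\varepsilon)$ iterations.

The ratio was later raised to $0.401$ (Buchbinder and Feldman, 2024), $4/9$ (Aggarwal and Lu, 2026), and $2\sqrt3-3$ (Aggarwal and Du, 2026). Finally, Chen et al. (2026) defined a constant $\chi$ by a variational problem and proved that it is the threshold for polynomially many queries. These gains came with larger iteration counts. The Frank-Wolfe version of the algorithm of Aggarwal and Du has error of order $T^{-1/4}$ after $T$ iterations, and the bound of Chen et al. (2026) is $O_\delta(n^{19}\log^6(2n))$ linear optimizations. This leaves two questions.

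- Does the theorem of Chen et al. (2023) remain true, with its $O(DL/\varepsilon)$ iterations, when $0.385$ is replaced by any constant below $\chi$?
- How many linear optimizations does the optimal ratio require when the objective is not smooth?

We answer both for the problem
$$\mathrm{OPT}=\max_{x\in\mathcal P}F(x),\tag{1}$$
where $\mathcal P\subseteq[0,1]^n$ is non-empty, compact, convex and down-closed, and $F:[0,1]^n\to\mathbb R_{\ge0}$ is continuously differentiable and DR-submodular.

**Contribution.** The answer to the first question is yes, and the answer to the second is $\Theta(n)$. For each fixed $\delta>0$, Theorem 14 and Corollary 15 give a deterministic algorithm with
$$F(x)\ge(\chi-\delta)\mathrm{OPT}-\varepsilon\quad\text{after}\quad O_\delta\big(\min\{n,\,1+DL/\varepsilon\}\big)\ \text{linear optimizations over }\mathcal P.$$
Theorem 6 gives the matching lower bound on this count. The ratio cannot be raised above $\chi$, by Chen et al. (2026).

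| Reference | Ratio | Linear optimizations | Objective queries |
|---|---|---|---|
| Chen et al. (2023) | $0.385$, error $\varepsilon$ | $O(DL/\varepsilon)$ | $O(DL/\varepsilon)$ |
| Buchbinder and Feldman (2024) | $0.401$, error $\varepsilon$ | $\mathrm{poly}(n,DL/\varepsilon)$ | $\mathrm{poly}(n,DL/\varepsilon)$ |
| Aggarwal and Du (2026) | $2\sqrt3-3-\delta$ | $\mathrm{poly}(n,1/\delta)$ | $\mathrm{poly}(n,1/\delta)$ |
| Chen et al. (2026) | $\chi-\delta$ | $O_\delta(n^{19}\log^6n)$ | $O_\delta(n^6\log^2n)$ |
| **This work**, no smoothness | $\chi-\delta$ | $O_\delta(n)$ | $O_\delta(n)$ |
| **This work**, $L$-smooth | $\chi-\delta$, error $\varepsilon$ | $O_\delta(1+DL/\varepsilon)$ | $O_\delta(1+DL/\varepsilon+\log^2n)$ |

The main idea is to treat large and small coordinates by different mechanisms. The large coordinates are learned by an auxiliary state, which need not be feasible. This takes a constant number of steps in a suitable weighted norm. For a fixed state, the small coordinates are found by Frank-Wolfe ascent on a DR-submodular potential. Such a potential exists because a one-sided balance condition on the small coordinates already forces the ratio $\chi$ (Lemma 8).

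Several ingredients come from earlier work.

- Balanced tests are due to Chen et al. (2026). So are the ideas of scaling the small coordinates jointly, describing them by two tables, omitting an intermediate range, and obtaining weights by duality.
- Reductions to online linear optimization through an affine comparison appear in Pedramfar and Aggarwal (2024), Aggarwal and Lu (2026), and Aggarwal and Du (2026). The last paper also contracts the objective toward a feasible point, and uses linear minorants along a chain, following Edmonds (1970).
- Our potential is a non-oblivious one in the sense of Filmus and Ward (2014).

**Applications.** The result concerns settings where linear optimization is the expensive step, such as matching, flow and packing polytopes. It is an asymptotic statement, and its constants are far too large for computation.

**Organization.** Section 2 fixes notation and defines $\chi$. Section 3 proves the lower bound and a comparison inequality. Section 4 builds the algorithm and proves the main theorem. Section 5 concludes.

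## 2 Preliminary

For $T\subseteq[n]$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere, $\mathbf 1_T$ is the indicator of $T$, and $x(T)=\sum_{i\in T}x_i$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. We fix an optimal solution $o$ of (1). As in Chen et al. (2023), $D=\max_{x,y\in\mathcal P}\|x-y\|^2$, and $L$-smooth means that $\nabla F$ is $L$-Lipschitz.

An algorithm may evaluate $F$ and $\nabla F$ anywhere in the cube. It accesses $\mathcal P$ only through a linear optimization oracle (LO), which returns a maximizer of a given linear function over $\mathcal P$. Arithmetic is exact.

**Definition 1.** A $C^1$ function $G$ on a box is *DR-submodular* if $x\le y$ implies $\nabla G(x)\ge\nabla G(y)$.

For $C^2$ functions this means that all Hessian entries are non-positive. The property is preserved by non-negative combinations, and by affine substitutions whose linear part is entrywise non-negative.

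**Lemma 2.** Let $G\ge0$ be DR-submodular on a box containing $y$ and $y+d$.

(a) If $d\ge0$, then $\langle\nabla G(y+d),d\rangle\le G(y+d)-G(y)\le\langle\nabla G(y),d\rangle$.

(b) If $\tau>0$ and $y+\tau\mathbf 1$ lies in the box, then $\sum_i(\partial_iG(y))^-\le G(y)/\tau$.

(c) If $d\ge0$ or $d\le0$, and $y+d/\theta$ lies in the box for some $\theta\in(0,1]$, then $G(y+d)\ge(1-\theta)G(y)$.

*Proof.* The function $t\mapsto G(y+td)$ is concave when $d\ge0$ or $d\le0$. This gives (a) and (c). For (b), apply (a) with $d=\tau\mathbf 1_T$, where $T=\{i:\partial_iG(y)<0\}$, and use $G(y+d)\ge0$. ∎

Let $q\in(\mathbb Q\cap(0,1))^k$. Write points of $[0,1]^{2k}$ as $\sigma=(u,v)$, and call $\{u=v\}$ the diagonal. Put
$$\sigma^*=(\mathbf 1,\mathbf 0),\qquad \partial^j=(1-q_j)\partial_{u_j}-q_j\partial_{v_j}.$$
A function $J$ is *balanced* if $\partial^jJ=0$ on the diagonal for all $j\in[k]$.

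**Definition 3** (Chen et al., 2026). A *balanced test* is a balanced polynomial with rational coefficients that is positive on $[0,1]^{2k}$ and has strictly negative Hessian entries there. Taking the infimum over all $k$, $q$ and balanced tests $J$,
$$\chi=\inf\frac{\max_{0\le z\le q}J(z,z)}{J(\sigma^*)}.$$

**Theorem 4** (Chen et al., 2026, Theorems 1 and 2). For every fixed $\delta>0$, ratio $\chi-\delta$ for (1) is attainable with polynomially many oracle calls. Any randomized algorithm with ratio $\chi+\delta$ needs $\exp(\Omega_\delta(n))$ objective queries in expectation on some instances of arbitrarily large dimension, even with unlimited LO calls.

Together with Aggarwal and Du (2026) and Aggarwal and Lu (2026), this gives $2\sqrt3-3\le\chi\le0.47044$. Our proofs use only Definition 3 and $\chi\le1$.

We will need to restore balance. Define
$$\bar\sigma_j=q_ju_j+(1-q_j)v_j,\qquad \ell(\sigma)=\frac1k\sum_j\bar\sigma_j,\qquad c_J(\sigma)=-\sum_j(u_j-v_j)\,(\partial^jJ)(\bar\sigma,\bar\sigma).$$
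We have $\partial^j\bar\sigma=0$ and $\partial^j(u_j-v_j)=1$. Hence $J+c_J$ is balanced, and so is every function of $\ell$. The correction $c_J$ vanishes on the diagonal. Also $0\le\ell\le1$, and every partial derivative of $\ell$ is at least $\ell_0=k^{-1}\min_j\min\{q_j,1-q_j\}$. The same definitions apply when $J$ depends on a further variable $s$.

**Lemma 5.** Every non-negative, balanced, DR-submodular $C^\infty$ function $J$ on $[0,1]^{2k}$ satisfies $\chi J(\sigma^*)\le\max_{0\le z\le q}J(z,z)$.

*Proof.* Take rational polynomials $p\to J$ in $C^3$. Then $c_p\to0$ in $C^2$. For rational $\epsilon>0$, the polynomial $p+c_p+\epsilon(2-\ell^2)$ is therefore eventually a balanced test. Let $p\to J$, and then $\epsilon\to0$. ∎

## 3 Performance of Linear Oracles and Balanced Tests

### 3.1 Negative Result for Linear Optimization Oracles

The lower bound adapts the sparsity argument for Frank-Wolfe methods (Jaggi, 2013).

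**Theorem 6.** Let $\alpha\in(0,1)$ and $\kappa\ge8/\alpha$. Suppose a randomized algorithm almost surely outputs a feasible point, and has expected value at least $\alpha\,\mathrm{OPT}-\varepsilon$, on all $n$-dimensional instances with $DL/\varepsilon\le\kappa$. Then on one such instance its expected number of LO calls is $\Omega_\alpha(\min\{n,\kappa\})$. This holds even if $F$ is known.

*Proof.* Put $m=\min\{n,\lfloor\alpha\kappa/8\rfloor\}$, $\varepsilon=\alpha/4$, and
$$F(x)=\frac1m\sum_{i\le m}(1-e^{-mx_i}),\qquad \mathcal P_I=\mathrm{conv}(\{0\}\cup\{\mathbf 1_{\{i\}}:i\in I\})\quad(I\subseteq[m]).$$
Here $L=m$ and $D\le2$, so $DL/\varepsilon\le\kappa$. The oracle returns the unit vector with the largest positive coefficient, breaking ties by index. It returns $0$ if there is no positive coefficient.

For almost every random seed, the output is feasible on each of these finitely many instances. Fix such a seed, and let $I$ index the unit vectors returned during the run on $\mathcal P_{[m]}$. The run on $\mathcal P_I$ is identical. So the output lies in $\mathcal P_I$ and has value at most $|I|/m$. On $\mathcal P_{[m]}$ we have $\mathrm{OPT}\ge1-1/e$. Hence $\mathbb E|I|\ge m(\alpha(1-1/e)-\alpha/4)\ge\alpha m/3$. ∎

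### 3.2 Tests with One-sided Balance

Fix $\tau\in(0,1/10]$, $q\in(\mathbb Q\cap(0,1))^k$ and $A\ge1$. In the next definition, $\sigma$ will describe the large coordinates, and $s$ will scale the small coordinates of our solution. Passing from $J_0$ to $J_1$ will add the corresponding part of $o$.

**Definition 7.** Let $M\ge2$ be an integer. A *table* is a pair $J=(J_0,J_1)$ of non-negative DR-submodular functions of $(\sigma,s)\in[0,1]^{2k}\times[0,M]$ such that:

1. $\psi=J_1-J_0$ is non-increasing in every variable, and $-\tau\le\psi\le1$;
2. for $b\in\{0,1\}$, we have $-\tau\le\partial_sJ_b\le1$, $J_b\le A(1+s)$ and $\|\nabla_\sigma J_b\|_\infty\le A(1+s)$.

Put $H(z,s)=J_0(z,z,s)$. For $h$ the reciprocal of a positive integer, define the grids
$$\mathcal G=\{0,h,\dots,1\}^k\times\{h,2h,\dots,M\},\qquad \mathcal Z=\{z\in\{0,h,\dots,1\}^k:z\le q\},$$
and the imbalances
$$I_0(z,s)=\psi(z,z,s)-\frac{H(z,s)-H(z,s-h)}h,\qquad I_j(z,s)=\partial^jJ_0(z,z,s)\quad(j\in[k]).$$
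Let $\mathrm{res}(J)$ be the maximum of $0$, $I_0$ and $|I_1|,\dots,|I_k|$ over $\mathcal G$. Note that $I_0$ enters without an absolute value.

**Lemma 8.** There are $M,h$ and $\eta>0$, depending only on $\tau,q,A$, such that every table with $\mathrm{res}(J)<\eta$ satisfies
$$\chi J_1(\sigma^*,0)\le\max_{z\in\mathcal Z}H(z,1)+13\tau.$$

*Proof.* We turn the table into a balanced function with one additional pair of variables. The number $M$ is fixed in Step 3, and $h,\eta$ are fixed after it. We write $o(1)$ for quantities that, for fixed $M$, tend to zero with $h$ and $\eta$ uniformly over the tables considered.

Tensor Bernstein polynomials converge in $C^1$. They preserve all conditions of Definition 7, since their derivatives are non-negative combinations of finite differences and they reproduce affine functions. So we may assume that $J_0$ and $J_1$ are polynomials.

*Step 1: from the grid to integrals.* Divide $[0,1]^k\times[0,M]$ into cells of side $h$. The cells form at most $(k+1)Mh^{-k}$ chains in the direction $(1,\dots,1)$. The oscillations of a non-increasing function telescope along each chain. So if the function is bounded, the sum over all cells of volume times oscillation is $O(h)$.

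Apply this to $\partial_{u_j}J_0$, $\partial_{v_j}J_0$, $\partial_sJ_0$ and $\psi$ on the diagonal. The top corner of each cell lies in $\mathcal G$, and the quotient in $I_0$ is the average of $\partial_sH$ over an edge of that cell. Therefore
$$\int|I_j|=o(1)\quad(j\in[k]),\qquad\int\big(\psi(z,z,s)-\partial_sH(z,s)\big)^+=o(1).\tag{2}$$

*Step 2: smoothing.* Let $Z_1,\dots,Z_k,R$ be independent, with a fixed smooth density supported in $(0,1)$. Put $a=\tau/(4kA)$. For $s\in[0,M-1]$ define
$$\bar J_b(u,v,s)=\mathbb E\,J_b\big((1-a)u+aZ,\ (1-a)v+aZ,\ (s+\tau)(1-\tau R)\big).$$
Define $\bar\psi$ and $\bar H$ accordingly. The $\bar J_b$ are non-negative DR-submodular polynomials with $\partial_s\bar J_b\ge-\tau$. The function $\bar\psi$ is non-increasing and takes values in $[-\tau,1]$. Condition 2 gives
$$\bar J_1(\sigma^*,0)\ge J_1(\sigma^*,0)-2\tau,\qquad\bar H(z,1)\le H(z,1)+2\tau.\tag{3}$$
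We also have
$$\|\nabla_\sigma\bar\psi\|_\infty\le4A(1+s),\qquad|\partial_s\bar\psi|\le C_\tau/(1+s),\tag{4}$$
where $C_\tau$ does not depend on $M$. The second bound holds because $\psi$ has variation at most $2$ in $s$, and the last argument of $J_b$ has density $O(1/(\tau(s+\tau)))$.

On the diagonal, $\partial^j\bar J_0$ is the integral of $I_j$ against a kernel that is smooth in $(z,s)$ and independent of the table. So (2) shows that $c=c_{\bar J_0}$ has $C^2$ norm $o(1)$. In the same way, (2) and $\partial_sH\le1$ give
$$\bar\psi(z,z,s)-\partial_s\bar H(z,s)\le\tau+o(1).\tag{5}$$

*Step 3: damping $\bar\psi$ for large $s$.* Fix a smooth non-increasing $\Theta$ with $\Theta(0)=1$ and $\Theta=0$ on $[1,\infty)$. For $\gamma_0\in(0,1)$, put $\theta(s)=\Theta(\gamma_0\ln(1+s))$. Then $|\theta'|=O(\gamma_0/(1+s))$ and $|\theta''|=O(\gamma_0/(1+s)^2)$. By (4), we can choose $\gamma_0$, depending only on $\tau,q,A$, so that
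$$\|\theta'\nabla_\sigma\bar\psi\|_\infty\le\frac{\tau\ell_0}4,\qquad|2\theta'\partial_s\bar\psi+\theta''(\bar\psi+\tau)|\le\frac{\tau}{4(1+s)^2}.\tag{6}$$
Put $s_0=e^{1/\gamma_0}$ and $M=\lceil s_0\rceil+3$. Now choose $h\le\tau/(4kA)$ and $\eta$ small enough for two conditions: the right side of (5) is at most $2\tau$, and $c$ and its first and second partial derivatives are at most $\tau\ell_0^2/(4M^2)$ in absolute value. Define
$$Q=\tau\big[3+(6-\ell)s-\ell^2+\ln(1+s)\big],\qquad\hat J=\bar J_0+c+Q,\qquad\hat\psi=\theta\cdot(\bar\psi+\tau).$$
Then $\hat J$ is positive and balanced. The function $\hat\psi$ is non-negative, non-increasing, and zero for $s\ge s_0$. Since $\partial_sQ\ge5\tau$,
$$\partial_s\hat J\ge3\tau\ \text{ everywhere},\qquad\partial_s\hat J\ge\hat\psi+2\tau\ \text{ on the diagonal}.\tag{7}$$

For $\alpha\in[0,1]$ we have
$$\hat J+\alpha\hat\psi=(1-\alpha\theta)\bar J_0+\alpha\theta\bar J_1+\alpha\theta\tau+c+Q.$$
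The Hessian entries of $Q$ of types $(\sigma,\sigma)$, $(\sigma,s)$ and $(s,s)$ are at most $-2\tau\ell_0^2$, $-\tau\ell_0$ and $-\tau/(1+s)^2$, respectively. The terms containing derivatives of $\theta$ are bounded by (6). Consequently,
$$\text{all Hessian entries of }\hat J+\alpha\hat\psi\text{ in }(\sigma,s)\text{ are strictly negative.}\tag{8}$$

We have $Q\ge2\tau$ and $Q(\cdot,1)\le10\tau$. Rounding $z$ down to the grid changes $H(z,1)$ by at most $\tau$. So (3) and (7) give, for $0\le z\le q$ and $s\le1$,
$$(\hat J+\hat\psi)(\sigma^*,0)\ge J_1(\sigma^*,0),\qquad\hat J(z,z,s)\le\max_{z'\in\mathcal Z}H(z',1)+13\tau.\tag{9}$$

*Step 4: the additional pair.* Choose smooth functions as follows.

- $\omega$ is concave and non-decreasing, equals $s$ on $[0,s_0+1]$, and is constant on $[s_0+2,\infty)$.
- $\varphi$ satisfies $0\le\varphi'\le1$ and $\varphi(t)\ge t+\tau/4$, and vanishes on $(-\infty,-\tau/2]$. A symmetric mollification of $(t+\tau/4)^+$ has these properties.

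Put $d=\varphi(\hat\psi-\partial_s\hat J)\ge0$. By (7), $d$ vanishes near the diagonal and for $s\ge s_0$. Extend $d$ and $\hat\psi$ by zero to all $s\ge s_0$, and let
$$Y(\sigma,s)=\partial_s\big[\hat J(\sigma,\omega(s))\big]+d(\sigma,s).$$
For $s\le s_0+1$, we have $Y=\partial_s\hat J+\varphi(\hat\psi-\partial_s\hat J)$. This is at least $\hat\psi+\tau/4$, and it is a non-decreasing function of $\partial_s\hat J$ and of $\hat\psi$. For $s\ge s_0$, $Y$ is a product of two non-negative non-increasing functions. Thus $Y$ is non-negative and non-increasing everywhere.

Take a small $\epsilon\in(0,1/2)$, which may depend on the table, such that
$$Y(\sigma,t+r)\ge\hat\psi(\sigma,t)\qquad(t\ge0,\ 0\le r\le2\epsilon).\tag{10}$$
Let $\beta$ be smooth, concave and non-decreasing, with $\beta(x)=x$ on $[0,\epsilon]$ and $\beta$ constant on $[2\epsilon,1]$. Choose a rational $q_\star\in(0,\epsilon]$ with $\epsilon(1-q_\star)/q_\star\ge s_0+2$. For $(u_\star,v_\star)\in[0,1]^2$, write $\beta=\beta(u_\star)$ and $t=v_\star(1-q_\star)/q_\star$. Define
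$$\tilde J(\sigma,u_\star,v_\star)=\hat J(\sigma,\omega(t))+\int_0^\beta Y(\sigma,t+r)\,dr+(u_\star-\beta)\hat\psi(\sigma,t).$$
This function is smooth and non-negative.

*It is DR-submodular.* The derivative
$$\partial_{u_\star}\tilde J=\beta'Y(\sigma,t+\beta)+(1-\beta')\hat\psi(\sigma,t)$$
is non-increasing in $(\sigma,t)$. Its derivative in $u_\star$ is $\beta''[Y(\sigma,t+\beta)-\hat\psi(\sigma,t)]+\beta'^2\partial_sY$, which is non-positive by (10). For $t\le s_0$, the integral contributes $O(\epsilon)$ to the Hessian in $(\sigma,t)$. So that Hessian is entrywise negative for small $\epsilon$, by (8) and compactness. For $t\ge s_0$, we have $\tilde J=\hat J(\sigma,\omega(t+\beta))$. This is DR-submodular in $(\sigma,t)$ because $\partial_s\hat J\ge0$ and $\omega$ is concave and non-decreasing.

*It is balanced for $(q,q_\star)$.* Consider a diagonal point with $u_\star=v_\star=z_\star$. If $z_\star\le\epsilon$, then $\tilde J$ has the same value and gradient there as
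$$\hat J\Big(\sigma,\ \omega\Big(\frac{q_\star u_\star+(1-q_\star)v_\star}{q_\star}\Big)\Big),$$
which is balanced. If $z_\star>\epsilon$, then $t>s_0+2$, and locally $\tilde J=\hat J(\sigma,\omega(s_0+2))$. This is balanced too.

On the diagonal with $z_\star\le q_\star$, the value of $\tilde J$ is $\hat J(z,z,z_\star/q_\star)$. By (10), $\tilde J(\sigma^*,1,0)\ge(\hat J+\hat\psi)(\sigma^*,0)$. Lemma 5 and (9) finish the proof. ∎

**Lemma 9.** With $M,h$ as above, there are an integer $\Lambda\ge1$ and rational weights $\lambda_{j,z,s}$ and $\mu_{z,s}\ge0$ with $\|\lambda\|_1+\|\mu\|_1\le\Lambda$, such that every table satisfies
$$\chi J_1(\sigma^*,0)\le\max_{z\in\mathcal Z}H(z,1)+\sum_{(z,s)\in\mathcal G}\Big[\mu_{z,s}I_0(z,s)+\sum_{j\in[k]}\lambda_{j,z,s}I_j(z,s)\Big]+14\tau.\tag{11}$$

*Proof.* Put $\Lambda=\lceil A/\eta\rceil$. Since $J_1(\sigma^*,0)\le A$, Lemma 8 shows that every table satisfies
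$$\chi J_1(\sigma^*,0)\le\max_{z\in\mathcal Z}H(z,1)+\Lambda\,\mathrm{res}(J)+13\tau.$$
The first two terms on the right equal the maximum of $\sum p_zH(z,1)+\sum\mu I_0+\sum\lambda I_j$. Here $p$ ranges over probability vectors on $\mathcal Z$, and $(\lambda,\mu)$ ranges over weights with $\mu\ge0$ and $\|\lambda\|_1+\|\mu\|_1\le\Lambda$.

Tables form a convex set, and the finitely many quantities involved are bounded linear functions of the table. Apply the minimax theorem to the closure of their range. It yields one choice of $(p,\lambda,\mu)$ that works for all tables. Passing to nearby rational weights costs at most $\tau$. ∎

## 4 State-Aided Frank-Wolfe Variant

We may assume that $1/\delta$ is an integer. Put $\delta_0=\delta/10$ and $\tau=\delta_0^2/40$. The algorithm receives an integer $m\in[n]$. Call $m$ *admissible* if $m=n$, or if $F$ is $L$-smooth and $DL\le m\cdot\mathrm{OPT}$. Admissibility is needed only for the approximation guarantee. Feasibility and the oracle counts hold for every $m$.

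Our first lemma provides one linear function that dominates all gradients and is bounded on $\mathcal P$.

**Lemma 10.** With $O(m)$ oracle calls one can find $a\in\mathcal P$ and $\Omega\ge(1-5\delta_0)\mathrm{OPT}$ with the following properties. If $\Omega>0$, then
$$G(y)=F\big(\delta_0a+(1-4\delta_0)y\big)/\Omega$$
is non-negative and DR-submodular on $[0,1+3\tau]^n$. With $w=\nabla G(0)^+$, it satisfies
$$\nabla G\le w,\qquad G(0)+\langle w,v\rangle\le1\ \ (v\in\mathcal P),\qquad\Omega\,G(o)\ge(1-5\delta_0)\mathrm{OPT}.\tag{12}$$
If $m$ is admissible, then $\Omega\le7\,\mathrm{OPT}/\delta_0$. If moreover $m<n$, then $G$ is $L'$-smooth with $DL'\le2m$.

*Proof.* Put $\epsilon=\delta_0/(2m)$ and $u_i=\max_{v\in\mathcal P}v_i$. If $m<n$, let $x^0=0$. If $m=n$, let $x^0$ be $\epsilon$ times the sum of $n$ points of $\mathcal P$ attaining $u_1,\dots,u_n$. For $0\le j<m$, set $x^{j+1}=x^j+\epsilon v^j$, where $v^j$ maximizes $\langle\nabla F(x^j),\cdot\rangle$ over $\mathcal P$. Define
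$$a=x^m/\delta_0\in\mathcal P,\qquad g^*=\max_{v\in\mathcal P}\langle\nabla F(x^m)^+,v\rangle,\qquad\Omega=F(x^m)+(1-4\delta_0)g^*.$$
The domain claim follows from $\delta_0+(1-4\delta_0)(1+3\tau)\le1$. The first two parts of (12) follow from the definitions.

The point $o'=\delta_0a+(1-4\delta_0)o$ lies between $(1-4\delta_0)o$ and $o+\delta_0(\mathbf 1-o)$. Apply Lemma 2(c) from $o$ to $o\wedge o'$, and then from $o\wedge o'$ to $o'$. This gives $F(o')\ge(1-5\delta_0)\mathrm{OPT}$. Lemma 2(a) gives $\Omega\ge F(o')$. In particular $\Omega\ge\mathrm{OPT}/2$, which proves the smoothness claim.

By down-closedness and $x^j\le x^m$, we have $\langle\nabla F(x^j),v^j\rangle\ge g^*$. Lemma 2(a) then gives
$$\mathrm{OPT}\ge F(x^m)-F(x^0)\ge\frac{\delta_0}2g^*-\epsilon\sum_j\langle\nabla F(x^j)-\nabla F(x^{j+1}),v^j\rangle.$$
If $m<n$ is admissible, the subtracted term is at most $m\epsilon^2DL\le\mathrm{OPT}$.

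If $m=n$, the gradient differences are non-negative and telescope. So the term is at most $\epsilon\langle\nabla F(x^0)-\nabla F(x^m),u\rangle$. Since $\epsilon u\le x^0$, Lemma 2(a) gives
$$\epsilon\langle\nabla F(x^0),u\rangle\le\langle\nabla F(x^0)^+,x^0\rangle\le F(x^0)\le\mathrm{OPT}.$$
Lemma 2(b) bounds the other part by $\epsilon F(x^m)/(1-\delta_0)\le\mathrm{OPT}$.

In both cases $g^*\le6\,\mathrm{OPT}/\delta_0$, and the bound on $\Omega$ follows. ∎

If $\Omega=0$, then $\mathrm{OPT}=0$ and we output $0$. From now on we work with $G$ and $w$. We often use the bound $G(y+d)\le G(y)+\langle w,d\rangle$ for $d\ge0$.

### 4.1 Screening Harmful Coordinates

A table must satisfy $\psi\ge-\tau$. To ensure this, we remove a set of coordinates whose weight is bounded independently of $n$.

**Lemma 11.** Let $S\subseteq[n]$ and $p\in[0,1]^n$, with $p_S\le\tau\mathbf 1$ and $G(p)\le V$, where $V\ge1$. Using $O_{\tau,V}(\log^2(2n))$ gradients and no LO call, one can find $R\subseteq S$ such that $w(R)\le W(\tau,V)$ for a constant $W(\tau,V)$, and
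$$G(p+v)\ge G(p)-\tau\quad\text{for every }v\in\mathcal P\text{ supported on }S\setminus R.$$

*Proof.* Put $\epsilon=\tau/20$, $C=1/(\tau\epsilon)$ and $T_0=\{i\in S:w_i\le C(V+1)\}$. By (12), every $v\in\mathcal P$ has $v_i\le1/(C(V+1))$ on $S\setminus T_0$. Also $G(p+v_{T_0})\le V+1$. So Lemma 2(c) gives, for $v$ supported on $S$,
$$G(p+v)\ge G(p+v_{T_0})-\epsilon.\tag{13}$$
If $w(T_0)\le1$, return $R=T_0$. Otherwise we build a linear minorant on $T_0$ by multiplicative weights (Arora et al., 2012). Note that $w(T_0)=O_{\tau,V}(n)$.

*One pass.* Let $y>0$ be a vector on $T_0$, scaled so that $\langle w,y\rangle=Y:=V/\epsilon$. Choose $0=t_0<\dots<t_K=1$ with gaps $\Delta_l=t_{l+1}-t_l=\Delta_0(1+\epsilon)^l$. Take $K=O_{\tau,V}(\log(2n))$ large enough that $\Delta_0w(T_0)\le V$. For $0\le l<K$, define
$$T_{l+1}=\{i\in T_l:\ y_i>t_{l+1}\ \text{ or }\ \partial_iG(p+\mathbf 1_{T_l})<-Cw_i\},\qquad U_l=T_l\setminus T_{l+1}.$$
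Then $\{y>t_l\}\subseteq T_l$. By Lemma 2(b),
$$w(T_{l+1})\le w(\{y>t_{l+1}\})+\epsilon(V+w(T_l)).$$
Thus $X=\sum_{l<K}\Delta_lw(T_l)$ satisfies $X\le V+(1+\epsilon)(Y+\epsilon V+\epsilon X)$. Since $\Delta_{K-1}\ge\epsilon/(1+\epsilon)$, we obtain
$$X\le(1+4\epsilon)Y,\qquad w(T_K)\le X/\Delta_{K-1}\le2Y/\epsilon.\tag{14}$$

Let $K'=\lceil(1+C)/\epsilon\rceil$, and define
$$\nu_i=\frac1{K'}\sum_{j=1}^{K'}\partial_iG\Big(p+\mathbf 1_{T_{l+1}}+\frac j{K'}\mathbf 1_{U_l}\Big)\ \ (i\in U_l),\qquad\nu_i=\partial_iG(p+\mathbf 1_{T_K})\ \ (i\in T_K).$$
Take $v\in[0,1]^n$ supported on $T_0$. Add its blocks to $p$ in the order $T_K,U_{K-1},\dots,U_0$, and integrate the gradient along each segment. DR-submodularity gives
$$G(p+v)-G(p)\ge\langle\nu,v\rangle.\tag{15}$$

Write $w-\nu=a+b$ on $T_0$, where $b$ is supported on $T_K$ and $a$ is supported off $T_K$. Then $0\le a\le(1+C)w$ and $b\ge0$. By (14) and Lemma 2(b), $\|b\|_1\le C'$ for a constant $C'=C'(\tau,V)$.

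The number $\nu(U_l)$ is a right Riemann sum of a non-increasing function with values in $[-Cw(U_l),w(U_l)]$. Therefore
$$\nu(U_l)\ge G(p+\mathbf 1_{T_l})-G(p+\mathbf 1_{T_{l+1}})-\epsilon w(U_l).$$
Sum over the layers inside $T_l$, and use $G\ge0$ and $G(p+\mathbf 1_{T_K})\le V+w(T_K)$. This gives $a(T_l)\le(1+\epsilon)w(T_l)+V$. Since $a$ vanishes where $y>1$,
$$\langle a,y\rangle=\int_0^1a(\{y>t\})\,dt\le(1+\epsilon)X+V\le(1+7\epsilon)\langle w,y\rangle.\tag{16}$$

*Averaging passes.* Start with $y=\mathbf 1$, and run each pass on a suitably scaled copy of $y$. After the pass, multiply $y_i$ by $1+\zeta a_i/w_i$, where $\zeta=\epsilon/(1+C)$ and $0/0=0$. Let $\bar a,\bar b,\bar\nu$ be the averages over $I$ passes.

By (16), the final $y$ satisfies $\langle w,y\rangle\le w(T_0)e^{\zeta(1+7\epsilon)I}$. Since $1+x\ge e^{x/(1+\epsilon)}$ on $[0,\epsilon]$, a coordinate with $\bar a_i>(1+10\epsilon)w_i$ has $y_i\ge e^{\zeta(1+8\epsilon)I}$. These coordinates therefore have total weight at most $w(T_0)e^{-\zeta\epsilon I}$. This is at most $1$ for some $I=O_{\tau,V}(\log(2n))$.

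Let $R$ consist of these coordinates and those with $\bar b_i>\epsilon w_i$. Then $w(R)\le1+C'/\epsilon$, and $\bar\nu\ge-11\epsilon w$ on $T_0\setminus R$. By (12), (13) and the average of (15), the total loss is at most $12\epsilon\le\tau$. ∎

### 4.2 The Frank-Wolfe Stage

**Levels.** Let $q_j=(1-\tau)^j$ for $j\ge0$. We define integers $1=k_1<k_2<\dots<k_{1/\tau+1}$ recursively. Given $k=k_r$, apply Lemma 9 to $(q_1,\dots,q_k)$ and $A=2/(\tau q_k)$. This gives $M,h,\Lambda,\lambda,\mu$. Put
$$V=1+\frac2{q_k}+M,\qquad\rho=\frac{\tau^2}{2V},\qquad\gamma=\min\Big\{\frac hM,\ \tau^2q_k,\ \frac{\tau^3}{2\Lambda MV}\Big\},$$
$$C_1=1+\frac{\Lambda V}h,\qquad\Gamma=\frac{3C_1V}{\gamma\tau^3},\qquad N=\Big\lceil\frac m\tau\Big(\frac1{q_k}+2\Lambda+\frac{\Lambda V}\tau\Big)\Big\rceil.$$
Then choose $k_{r+1}>k_r$ so that
$$q_{k_{r+1}}\big(W(\tau,V)+1/\rho\big)\le\tau.\tag{17}$$
We have $N=O_\delta(m)$, and all the other numbers depend only on $\delta$ and $r$.

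**States.** A *state* is a point of
$$\Xi=\{\xi\in[0,1]^n:\langle w,\xi\rangle\le1\}.$$
This set contains $\mathcal P$. For a state $\xi$, the $1/\tau$ bands $\{i:q_{k_{r+1}}<\xi_i\le q_{k_r}\}$ are disjoint. So one of them, say $X$, has $\langle w,\xi_X\rangle\le\tau$. We use the constants of its level $r$, and put
$$B_j=\{i:q_j<\xi_i\le q_{j-1}\}\ \ (j\in[k]),\qquad B=\bigcup_jB_j,\qquad S=\{i:\xi_i\le q_{k_{r+1}}\}.$$
The sets $B,X,S$ partition $[n]$, and $w(B)\le1/q_k$.

**Potential.** The stage maintains an active set $B'\subseteq B$. Write $\mathbf b(z)=\sum_jz_j\mathbf 1_{B_j\cap B'}$. For $i\in B$, define a concave function $f_i$ by
$$f_i(0)=0,\qquad f_i'(t)=\min\big\{1,\ (1+\tau-t/\xi_i)^+/\tau\big\}.$$
It rewards coordinate $i$ for reaching $\xi_i$. The potential is
$$\Psi(x)=\sum_{(z,s)\in\mathcal G}\frac{\mu_{z,s}}s\,G(\mathbf b(z)+sx_S)+\sum_{i\in B}w_if_i(x_i).$$
It is defined for $x\in[0,1]^n$ with $x_S\le2\rho\mathbf 1$, since $2M\rho\le\tau$. It is DR-submodular because $\mu\ge0$, and this is why we needed one-sided balance.

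Let $\pi_i(x)=0$ if $i\in S$ and $x_i\ge\rho$. Otherwise let $\pi_i(x)=(\partial_i\Psi(x))^+$. For fixed $B'$, the map $\pi$ is non-increasing.

> **Algorithm 1: Frank-Wolfe stage for a state $\xi$**
>
> Start with $x^0=0$ and $B'=B$. Repeat the following epoch.
>
> 1. Evaluate $\nabla G((1+\tau)\mathbf 1_{B'}+Mx^0_S)$. Delete from $B'$ every $i$ whose entry is below $-\Gamma w_i$.
> 2. For $j=0,\dots,N-1$, find $v^j\in\arg\max_{v\in\mathcal P}\langle\pi(x^j),v\rangle$. Set its coordinates to zero wherever $\pi(x^j)$ is zero, and put $x^{j+1}=x^j+(\gamma/N)v^j$.
> 3. If $\Psi((1-\gamma)x^N)\le\Psi(x^0)+\gamma\tau$, return $x=x^N$ and $B'$. Otherwise set $x^0\leftarrow(1-\gamma)x^N$.

For the returned pair, write $\pi=\pi(x)$ and
$$p=\mathbf 1_{B'}+Mx_S,\qquad H(z,s)=G(\mathbf b(z)+sx_S),\qquad\mathrm{gap}=\sum_{i\in B}w_i(\xi_i-x_i)^+.$$

**Lemma 12.** Algorithm 1 stops after $O_\delta(1)$ epochs. Its output satisfies $x\in\mathcal P$, $x_S\le2\rho\mathbf 1$, $w(B\setminus B')\le\tau$, and
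$$\sum_{i\in B'}\big(-\partial_iG(p)-\Gamma w_i\big)^+\le\tau/\Lambda.\tag{18}$$
If $m$ is admissible, then
$$\langle\pi,o\rangle\le\sum_{(z,s)\in\mathcal G}\mu_{z,s}\frac{H(z,s)-H(z,s-h)}h+\langle\pi_B,\xi\rangle-\mathrm{gap}+4\tau.\tag{19}$$

*Proof. Feasibility and termination.* Each epoch starts in $(1-\gamma)\mathcal P$, so all its iterates lie in $\mathcal P$. A coordinate in $S$ grows only while it is below $\rho$, and by at most $\gamma\le\rho$ per step. By (12), $G\le V$ at every point below $(1+\tau)\mathbf 1_B+Mx^j_S$. Hence $0\le\Psi\le C_1$ at all iterates.

By Lemma 2(b), line 1 deletes weight at most $V/(\tau\Gamma)=\gamma\tau^2/(3C_1)$. This lowers $\Psi$ by at most $C_1$ times the deleted weight. So the value $\Psi(x^0)$, measured after line 1, grows by at least $\gamma\tau/2$ from one epoch to the next. There are at most $3C_1/(\gamma\tau)$ epochs, and the total deleted weight is at most $\tau$.

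*Proof of (18).* Consider the last epoch. Put $y=\mathbf 1_{B'}+Mx^0_S$ and $d=p-y$. Then $0\le d\le M\gamma\mathbf 1$ and $\langle w,d\rangle\le M\gamma$. For $T\subseteq B'$, Lemma 2(a) and (c) give
$$\begin{aligned}\tau\sum_{i\in T}\partial_iG(p)&\ge G(y+\tau\mathbf 1_T+d)-G(y+d)\\&\ge G(y+\tau\mathbf 1_T)-G(y)-\frac{M\gamma V}\tau-M\gamma\\&\ge-\tau\Gamma w(T)-\frac{2M\gamma V}\tau.\end{aligned}$$
The last step holds because $y+\tau\mathbf 1_T$ lies below the point tested in line 1, and the coordinates of $T$ survived that test. Taking $T=\{i\in B':\partial_iG(p)<-\Gamma w_i\}$ proves (18).

*Proof of (19).* In the last epoch,
$$\langle\nabla\Psi(x^j),v^j\rangle=\langle\pi(x^j),v^j\rangle\ge\langle\pi(x^j),o\rangle\ge\langle\pi,o\rangle.$$
By Lemma 2(a),
$$\Psi(x)-\Psi(x^0)\ge\gamma\langle\pi,o\rangle-\frac\gamma N\mathrm{Err},\qquad\mathrm{Err}=\sum_j\langle\nabla\Psi(x^j)-\nabla\Psi(x^{j+1}),v^j\rangle.$$
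All gradient differences here are non-negative. We bound the contributions to $\mathrm{Err}$ separately.

- The functions $f_i$ contribute at most $w(B)\le1/q_k$, by telescoping.
- If $m<n$, the remaining terms contribute at most $\Lambda M\gamma DL'\le2\Lambda m$, by smoothness.
- If $m=n$, use $v^j_i\le u_i\le1$ and $u_iw_i\le1$, where $u_i=\max_{v\in\mathcal P}v_i$. Telescoping and Lemma 2(b) bound the remaining terms by $\Lambda(n+V/\tau)$.

Thus $\mathrm{Err}\le\tau N$. With the stopping rule, we obtain
$$\langle\pi,o\rangle\le\frac{\Psi(x)-\Psi((1-\gamma)x)}\gamma+2\tau.\tag{20}$$

Since $H(z,\cdot)$ is concave and $\gamma s\le h$,
$$\frac{H(z,s)-H(z,(1-\gamma)s)}{\gamma s}\le\frac{H(z,s)-H(z,s-h)}h.$$
For $i\in B$, the function $f_i'$ is $1/(\tau q_k)$-Lipschitz. It equals $1$ up to $\xi_i$ and vanishes beyond $(1+\tau)\xi_i$. Hence
$$\frac{f_i(x_i)-f_i((1-\gamma)x_i)}\gamma\le x_if_i'(x_i)+\tau x_i\le\xi_if_i'(x_i)-(\xi_i-x_i)^++\tau\xi_i+\tau x_i.$$
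Substitute both bounds into (20). Then use $\pi_i=w_if_i'(x_i)$ on $B$, $\langle w,\xi\rangle\le1$ and $\langle w,x\rangle\le1$. ∎

### 4.3 Lyapunov Function for the State

After Algorithm 1, apply Lemma 11 to $S$ and $p$. Let $R$ be the union of its output and $\{i\in S:x_i\ge\rho\}$. By (12) and (17),
$$w(R)\le W(\tau,V)+1/\rho,\qquad\langle w,\xi_R\rangle\le\tau.\tag{21}$$
The *candidates* of the state are
$$y_z=(\mathbf b(z)\wedge x)+x_S\qquad(z\in\mathcal Z).$$
They lie below $x$, so they belong to $\mathcal P$.

Define a vector $g$, supported on $B'$, by
$$g_i=\frac{q_j}{\xi_i}\sum_{(z,s)\in\mathcal G}\lambda_{j,z,s}\,\partial_iG(\mathbf b(z)+sx_S)\qquad(i\in B_j\cap B').$$
Let $\hat g_i$ be $g_i$ truncated to $[-\Lambda\Gamma w_i,\Lambda\Gamma w_i]$. The *direction* of the state is
$$\mathbf d=\hat g-\pi_B+w_{X\cup R}.$$
Neither the candidates nor the direction depend on $o$.

**Lemma 13.** There is a constant $C_*=C_*(\delta)\ge1$ such that $\mathbf d_i=0$ whenever $w_i=0$, and $\sum_{i:w_i>0}\mathbf d_i^2/w_i\le C_*$. If $m$ is admissible, then
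$$\chi G(o)\le\max_{z\in\mathcal Z}G(y_z)+\langle\mathbf d,o-\xi\rangle+23\tau.\tag{22}$$

*Proof.* We have $|\mathbf d_i|\le(\Lambda\Gamma+1)w_i$. The support of $\mathbf d$ lies in $B\cup X\cup R$, which has weight at most $1/q_{k_{r+1}}+w(R)$. There are finitely many levels, so (21) gives the first claim.

For (22), put $\tilde o_i=o_iq_j/\xi_i$ for $i\in B_j\cap B'$. Then $(1-\tau)o_i\le\tilde o_i\le o_i$. For $b\in\{0,1\}$, define
$$J_b(u,v,s)=G\Big(\sum_j\big(u_j\tilde o+v_j(\mathbf 1-\tilde o)\big)_{B_j\cap B'}+sx_S+b\,o_{S\setminus R}\Big).$$

We check that this is a table. Both functions are non-negative and DR-submodular, and $\psi$ is non-increasing. The arguments of $G$ are at most $(1+\tau)\mathbf 1$, and $J_b\le1+1/q_k+s\le V$. So (12) and Lemma 2(b) give
$$-\tau=-2\rho V/\tau\le\partial_sJ_b\le1,\qquad\|\nabla_\sigma J_b\|_\infty\le\max\{w(B),J_b/\tau\}\le A(1+s).$$
The argument of $G$ in $J_0$ lies below $p$. By (12) and Lemma 11,
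$$1\ge\psi\ge G(p+o_{S\setminus R})-G(p)\ge-\tau.$$
Thus (11) applies, and its function $H$ is the one in Lemma 12. We bound the four parts of (11).

*The optimum.* We have $J_1(\sigma^*,0)=G(\tilde o_{B'}+o_{S\setminus R})$. Raise this point to $o$. Using $w(B\setminus B')\le\tau$, $\langle w,\xi_X\rangle\le\tau$ and (21), we get
$$\chi G(o)\le\chi J_1(\sigma^*,0)+2\tau+\langle w,o_{X\cup R}\rangle\le\chi J_1(\sigma^*,0)+\langle w_{X\cup R},o-\xi\rangle+4\tau.$$

*The candidates.* For $z\in\mathcal Z$ we have $\mathbf b(z)\le\xi$. Hence $H(z,1)\le G(y_z)+\mathrm{gap}$.

*The large coordinates.* By the chain rule,
$$I_j(z,s)=\sum_{i\in B_j\cap B'}(\tilde o_i-q_j)\,\partial_iG(\mathbf b(z)+sx_S).$$
Since $\tilde o_i-q_j=(q_j/\xi_i)(o_i-\xi_i)$, we have $\sum\lambda I_j=\langle g,o-\xi\rangle$. Each partial derivative in this sum lies between $\partial_iG(p)$ and $w_i$. So (18) gives $\|g-\hat g\|_1\le\tau$, and
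$$\sum\lambda I_j\le\langle\hat g,o-\xi\rangle+\tau.$$

*The small coordinates.* On $S\setminus R$ we have $x_i<\rho$, so $\partial_i\Psi(x)\le\pi_i$. Lemma 2(a) gives
$$\sum_{z,s}\mu_{z,s}\psi(z,z,s)\le\langle\nabla\Psi(x),o_{S\setminus R}\rangle\le\langle\pi,o\rangle-\langle\pi_B,o\rangle.$$
Together with (19), this yields
$$\sum\mu I_0\le-\langle\pi_B,o-\xi\rangle-\mathrm{gap}+4\tau.$$

Insert these four bounds into (11). The two occurrences of $\mathrm{gap}$ cancel, and the errors sum to $(14+4+1+4)\tau=23\tau$. ∎

By (22), either some candidate is good or $\mathbf d$ points toward $o$. We therefore move the state by projected ascent (Zinkevich, 2003) in the norm $\|y\|_w^2=\sum_iw_iy_i^2$. Coordinates with $w_i=0$ stay at zero and are omitted from the projection. The projection of $y$ onto $\Xi$ has entries $\min\{1,(y_i-\vartheta)^+\}$ for a common $\vartheta\ge0$. It is found by sorting, with no oracle call.

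> **Algorithm 2: State-aided Frank-Wolfe variant**
>
> 1. Compute $a,G,w$ by Lemma 10. Set $\xi^0=0$.
> 2. For $t=0,\dots,\lceil C_*/\tau^2\rceil$:
>    - run Algorithm 1 and the screening for $\xi^t$;
>    - record the candidates and compute the direction $\mathbf d^t$;
>    - let $\xi^{t+1}$ be the projection onto $\Xi$ of the vector with entries $\xi^t_i+(\tau/C_*)\,\mathbf d^t_i/w_i$.
> 3. Let $y$ be the best recorded candidate. Output $\delta_0a+(1-4\delta_0)y$.

**Theorem 14.** Fix $\delta>0$. Given $m\in[n]$, Algorithm 2 deterministically outputs a point $\hat x\in\mathcal P$. It uses $O_\delta(m)$ LO calls and $O_\delta(m+\log^2n)$ evaluations of $F$ and $\nabla F$. If $m=n$, or if $F$ is $L$-smooth and $DL\le m\cdot\mathrm{OPT}$, then
$$F(\hat x)\ge(\chi-\delta)\,\mathrm{OPT}.$$

*Proof.* The output is a convex combination of $a$, $y$ and $0$, so it is feasible. There are $O_\delta(1)$ states. Each needs $O_\delta(1)$ epochs of $O_\delta(m)$ steps, and one screening. A step uses one LO call and $O_\delta(1)$ gradients. This proves the counts.

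For the guarantee, consider the Lyapunov function $E(t)=\|\xi^t-o\|_w^2$. By (12), $E(0)\le\langle w,o\rangle\le1$. Since $o\in\Xi$, projection does not increase the distance to $o$. So Lemma 13 gives
$$E(t+1)\le E(t)-\frac{2\tau}{C_*}\langle\mathbf d^t,o-\xi^t\rangle+\frac{\tau^2}{C_*}.$$
If $\langle\mathbf d^t,o-\xi^t\rangle>\tau$ held for every $t$, then $E$ would become negative. Thus (22), applied to some state, gives $G(y)\ge\chi G(o)-24\tau$. By Lemma 10 and $\tau=\delta_0^2/40$,
$$F(\hat x)=\Omega\,G(y)\ge\Big(\chi(1-5\delta_0)-\frac{168\tau}{\delta_0}\Big)\mathrm{OPT}\ge(\chi-\delta)\mathrm{OPT}.\qquad∎$$

**Corollary 15.** Fix any $\alpha<\chi$, for example $\alpha=0.464$. For $L$-smooth $F$ and every $\varepsilon>0$, a deterministic algorithm finds $\hat x\in\mathcal P$ with $F(\hat x)\ge\alpha\,\mathrm{OPT}-\varepsilon$ in $O(\min\{n,1+DL/\varepsilon\})$ Frank-Wolfe iterations and $O(\log^2n)$ further gradient evaluations.

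*Proof.* Apply Theorem 14 with $\delta\le\chi-\alpha$ and $m=\min\{n,1+\lfloor DL/\varepsilon\rfloor\}$. If $\mathrm{OPT}\ge\varepsilon$, then $m$ is admissible. Otherwise every feasible point satisfies the claim. ∎

### 4.4 Discussions

Theorem 14 has no additive error and uses neither $L$ nor $\mathrm{OPT}$ as input. Running it for $m=1,2,4,\dots$, capped at $n$, and keeping the best output reaches ratio $\chi-\delta$ within $O_\delta(\min\{n,1+DL/\mathrm{OPT}\})$ LO calls.

The oracles differ from those of Chen et al. (2023) in two ways. Their iterations optimize over the intersection of $\mathcal P$ with a box, while ours optimize over $\mathcal P$ itself. Theorem 6 concerns this plain oracle. On the other hand, they evaluate gradients only at feasible points, while we use the whole cube, as do Aggarwal and Du (2026) and Chen et al. (2026).

For each $\delta$, the weights of Lemma 9 form a finite list of rationals that is built into the algorithm. The recursion (17) makes the hidden constants grow extremely fast as $\delta\to0$. We claim no polynomial dependence on $1/\delta$.

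## 5 Conclusion

The ratio $0.385$ in the theorem of Chen et al. (2023) can be replaced by any constant below $\chi$, and the iteration count by $O(\min\{n,1+DL/\varepsilon\})$. By Theorems 4 and 6, the ratio cannot exceed $\chi$ and the count cannot be reduced by more than a constant factor. The numerical value of $\chi$ remains unknown. It is also open whether the dependence on $\delta$ can be made polynomial, and whether the $O(\log^2n)$ gradients used for screening can be avoided.
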